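# Global Convergence of Stochastic Approximation for Joint Capacity Allocation and Overbooking on Generic High Volume Airline Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kunnumkal and Topaloglu (2011) compute randomized bid price policies for an airline network with overbooking by stochastic approximation, and they prove that the limit points are stationary. We give conditions under which a projected form of their method converges to a global maximizer with probability 1, with an expected optimality gap of order $1/K$ after $K$ iterations. Our first result optimizes the bid prices of the binding flight legs. It requires a nondegenerate deterministic linear program, a sufficiently steep acceptance function, and sufficiently large demands and capacities. Our second result optimizes a separate acceptance probability for each itinerary and needs no nondegeneracy. It holds with high probability over randomly perturbed revenues, provided that the penalty cost is convex and certain itineraries are guaranteed a large volume. Without this volume condition, we come within a gap of the best static policy that is polylogarithmic in the demand. For worst case revenues, we show that it is NP-hard to reach a gap below a constant multiple of the square root of the demand.

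---

Bid prices control the sales over an airline network through one number for each flight leg. A request is judged by comparing its revenue with the total price of the seats that it uses. When some reservations do not show up, good bid prices have to balance the risk of empty seats against the risk of denied boardings. A deterministic linear program sees neither risk, which is the reason for tuning the bid prices by simulation.

Kunnumkal and Topaloglu (2011) give a convergent method for this purpose. They let the acceptance probability be a smooth function of the bid prices and follow stochastic gradients of the total expected profit. Their main result states that every limit point of the iterates is stationary with probability 1 (w.p.1). As they point out, the objective function is not concave, so this result does not bound the profit at the limit. It also does not bound the number of iterations.

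In this paper, we replace stationarity by global optimality under additional assumptions. Our starting point is that the expectation of a convex penalty cost under Poisson show ups is almost convex in the expected numbers of show ups. Its Hessian is a positive semidefinite matrix plus an error that we bound explicitly. We then show that the profit falls away from its maximizer fast enough to dominate this error. As a result, the gradient points toward the global maximizer throughout the search region.

Our contributions are the following.

1) We bound the departure from concavity of the total expected profit for convex penalty costs with bounded nonnegative slopes.

2) We show that the algorithm of Kunnumkal and Topaloglu (2011), projected on a ball that is computed in advance, converges w.p.1 to the globally optimal bid prices, with an expected gap of order $1/K$ after $K$ iterations. This result assumes a nondegenerate instance, a sufficiently steep acceptance function and a sufficiently large scale. The bid prices of any slack flight legs are held at zero.

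3) For convex penalty costs and randomly perturbed revenues, we remove the nondegeneracy assumption and optimize one acceptance probability for each itinerary, with explicit constants that are polynomial in the size of the network. With high probability, the limit is exactly optimal among the static policies that give enough volume to certain anchor itineraries. With no condition on the volumes, the gap to the best static policy grows only as the squared logarithm of the demand.

4) We prove a hardness result showing that guarantees of the last kind cannot hold for all revenues.

Section 1 places these results in the literature and Section 2 describes the model. Section 3 bounds the curvature of the total expected profit and Section 4 gives the algorithm. Sections 5 and 6 prove global convergence over bid prices and over static policies. Section 7 gives the hardness result and Section 8 concludes.

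## 1 Review of Related Literature

Simulation based search for network controls is studied by Bertsimas and de Boer (2005) and van Ryzin and Vulcano (2008) for protection levels, and by Topaloglu (2008) for bid prices. Karaesmen and van Ryzin (2004) use it for overbooking with substitutable inventory, where the objective is concave in each coordinate separately. The work closest to ours is Kunnumkal and Topaloglu (2011), from which we take the model and the gradient estimator. The convergence guarantees in this line of work concern stationarity, as do the general rates of Ghadimi and Lan (2013).

Global guarantees are available for booking limits. Chen, He, Hu and Ye (2025) and Fatkhullin, He and Hu (2024) obtain them through a change of variables, which applies when the cost is a convex function of the accepted quantities. With Poisson show ups over a network, this convexity fails already for three itineraries, as we show in Section 3. We are not aware of an earlier global convergence result for the problem that we study.

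Another line of work compares a policy with the optimal dynamic policy. For networks with no shows, Kunnumkal, Talluri and Topaloglu (2012) and Dai, Kleywegt and Xiao (2019) give asymptotically optimal policies, and the latter bound the loss by the order of the square root of the demand. Freund and Zhao (2022) obtain a bounded loss on a single flight leg. Li and Zhang (2026) obtain a bounded loss with a first order method when there is no overbooking. Our benchmark is different, since we compare with the best policy in a static class, and we make no claim about dynamic policies.

Several of our tools have precedents. Miller, Perdomo and Zrnic (2021) use location and scale families to obtain convexity when a distribution depends on the decision, and our positive semidefinite matrix comes from such a family. Davis, Drusvyatskiy, MacPhee and Paquette (2018) combine growth with weak convexity to exclude stationary points near an optimum. Condition (C.1) below is the weak quasi convexity of Hardt, Ma and Recht (2018), and our weighting of the iterates follows Lacoste-Julien, Schmidt and Bach (2012).

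Perturbing the revenues is a form of the smoothed analysis of Spielman and Teng (2004). Quadratic growth under almost every linear perturbation is a known phenomenon; see Drusvyatskiy, Ioffe and Lewis (2016). Lemma 7 is a weighted quantitative form of it, in the spirit of the isolation arguments of Mulmuley, Vazirani and Vazirani (1987) and Beier and Vöcking (2006). Lemmas 1 and 7 are also related to the monotonicity and stability arguments of Suggala and Netrapalli (2020).

## 2 Problem Formulation

We write $\mathcal L$ for the flight legs, $\mathcal J$ for the itineraries and $d=|\mathcal J|$. Flight leg $i$ has capacity $c_i\ge 0$ and is used by at least one itinerary. Itinerary $j$ needs $a_{ij}\in\mathbb Z_+$ seats on this leg, and $a_j$ is the corresponding column of the matrix $A=(a_{ij})$. Requests arrive as independent Poisson processes, with $\lambda_j$ expected requests for itinerary $j$. Each reservation shows up independently with probability $q_j$ and earns $f_j$ if it does. We let $u_j=q_j\lambda_j>0$. We use $\epsilon_j$ for the $j$th unit vector and $\|\cdot\|$ for the Euclidean norm.

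A *static policy* accepts each request independently, with a probability that may depend on its itinerary and arrival time. The show ups then form a vector $S(\mu)$ of independent Poisson random variables with means $\mu_j\in[0,u_j]$. Every such $\mu$ can also be attained without randomization, by closing each itinerary at a suitable fixed time. If $p(s)$ is the penalty cost when the show ups are $s$, then the total expected profit is
$$\Pi(\mu)=f\cdot\mu-P(\mu),\qquad P(\mu)=\mathbb E\{p(S(\mu))\}.$$
A *randomized bid price policy* is the static policy with $\mu_j(x)=u_j\,\theta(f_j-a_j\cdot x)$. Here $x$ is the vector of bid prices, and the acceptance function $\theta$ increases from zero to one and has a bounded Lipschitz derivative. We let $F(x)=\Pi(\mu(x))$.

Let $\Delta_jh(s)=h(s+\epsilon_j)-h(s)$. All of our penalty costs satisfy $0\le\Delta_jp\le\gamma$ for a constant $\gamma$, and we assume $0\le f_j\le\gamma$. Differentiating the Poisson probabilities term by term gives
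$$\partial_jP(\mu)=\mathbb E\{\Delta_jp(S(\mu))\},\qquad \partial_j\partial_kP(\mu)=\mathbb E\{\Delta_j\Delta_kp(S(\mu))\}.$$
Therefore, unbiased estimators of $\partial_j\Pi(\mu)$ and $\partial_iF(x)$ are, respectively,
$$f_j-\Delta_jp(S(\mu))\qquad\text{and}\qquad-\sum_{j\in\mathcal J}a_{ij}\,u_j\,\dot\theta(f_j-a_j\cdot x)\,\big[f_j-\Delta_jp(S(\mu(x)))\big].\tag{1}$$
The second is the estimator of Kunnumkal and Topaloglu (2011). Either gradient estimate takes $1+d$ evaluations of the penalty cost.

The standard penalty cost charges $\gamma_j\in(0,\gamma]$ for each denied reservation on itinerary $j$, so that
$$p^I(s)=\min\Big\{\sum_{j}\gamma_jz_j\;:\;A(s-z)\le c,\ \ 0\le z\le s,\ \ z\in\mathbb Z^d\Big\}.$$
We let $p^L$ be the value of the linear programming relaxation. A basic solution has at most $|\mathcal L|$ fractional components, and rounding them up gives $0\le p^I-p^L\le|\mathcal L|\gamma$. The two costs coincide when $A$ is totally unimodular and $c$ is integer, as in the single hub networks of Kunnumkal and Topaloglu (2011). Letting $\bar\gamma_i=\max\{\gamma_j:a_{ij}>0\}$, duality yields
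$$p^L(s)=\max_{\pi\ge0}\Big\{\sum_js_j\min\{\gamma_j,a_j\cdot\pi\}-c\cdot\pi\Big\},\tag{2}$$
where we may impose $\pi_i\le\bar\gamma_i$, because truncating $\pi_i$ at $\bar\gamma_i$ changes none of the minima. We use (2) to define $p^L$ on all of $\Re^d$. It then satisfies the following assumption.

**(A)** The function $p:\Re^d\to\Re$ is convex, and $0\le p(s+h\epsilon_j)-p(s)\le\gamma h$ for all $s$, $j$ and $h\ge0$.

## 3 Curvature of the Total Expected Profit

Assumption (A) does not make $P$ convex. Consider two flight legs of unit capacity, one itinerary on each leg and a third itinerary on both, with all $\gamma_j=1$. The Hessian of $P$ at zero has rows $(1,0,1)$, $(0,1,1)$ and $(1,1,1)$, so its quadratic form equals $-2$ at $(1,1,-2)$. In this section, we show that the negative curvature is small as soon as suitable itineraries carry a large volume.

Let $p$ satisfy (A). We say that $\mathcal A\subset\mathcal J$ *anchors $p$ with weight $N$* if there are subgradients $g(s)\in\partial p(s)$ and positive integers $\{N_l:l\in\mathcal A\}$ with sum $N$ such that
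$$\sum_{j\in\mathcal J}|g_j(s)-g_j(s')|\le\sum_{l\in\mathcal A}N_l\,|g_l(s)-g_l(s')|\qquad\text{for all }s,s'\in\Re^d.$$
The set $\mathcal J$ always anchors $p$ with weight $d$.

For $p^L$, one itinerary for each flight leg can be enough. Suppose that each leg $i$ has a local itinerary $l(i)$ that uses one seat on this leg only and has $\gamma_{l(i)}=\bar\gamma_i$. A maximizer $\pi$ in (2) with $\pi_i\le\bar\gamma_i$ gives the subgradient $g_j=\min\{\gamma_j,a_j\cdot\pi\}$, for which $g_{l(i)}=\pi_i$. Hence, the local itineraries anchor $p^L$ with $N_{l(i)}=\sum_ja_{ij}$.

For the rest of this section, we fix an anchor set $\mathcal A$ and a vector $\mu\ge0$ with $\mu_l\ge m\ge1$ for all $l\in\mathcal A$. We write $S=S(\mu)$ and
$$\beta=\frac{N^2\gamma}{\sqrt m},\qquad\rho_j=\frac1{\sqrt{1+\mu_j}},\qquad\omega_l(s)=p(s+N\epsilon_l)-2p(s)+p(s-N\epsilon_l),\qquad\omega=\sum_{l\in\mathcal A}\frac{N_l}N\,\omega_l.$$
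The next lemma shows that every kink of $p$ can be detected along the anchors.

**Lemma 1** *For all $s\in\Re^d$ and $y\in[-1,1]^d$, we have $0\le p(s+y)-p(s)-g(s)\cdot y\le\omega(s)$. In particular, $0\le\Delta_j^2p(s)\le2\,\omega(s+\epsilon_j)$.*

**Proof** The lower bound is the subgradient inequality. Let $g=g(s)$, $g'=g(s+y)$ and $b=p(s)-p(s+y)+g'\cdot y$. By the definition of an anchor set,
$$p(s+y)-p(s)-g\cdot y=(g'-g)\cdot y-b\le\sum_{l\in\mathcal A}\frac{N_l}N\big[N|g'_l-g_l|-b\big].$$
The subgradient inequalities at $s+y$ and $s$ give $p(s\pm N\epsilon_l)\ge p(s)-b\pm Ng'_l$ and $p(s\mp N\epsilon_l)\ge p(s)\mp Ng_l$. Adding them and choosing the better sign, we obtain $\omega_l(s)\ge N|g'_l-g_l|-b$, which proves the upper bound. The last statement follows by adding the bounds for $y=\pm\epsilon_j$ at the point $s+\epsilon_j$. $\square$

The next lemma shows that a function dominated by $\omega$ has a small expectation, and that each difference $\Delta_j$ contributes a further factor of order $\rho_j$.

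**Lemma 2** *If $r:\mathbb Z^d\to\Re$ satisfies $|r(s)|\le\omega(s+y)$ for a fixed $y\in\Re^d$, then for all $j,k\in\mathcal J$,*
$$|\mathbb E\{r(S)\}|\le\beta,\qquad|\mathbb E\{\Delta_jr(S)\}|\le\sqrt6\,\beta\rho_j,\qquad|\mathbb E\{\Delta_j\Delta_kr(S)\}|\le6\,\beta\rho_j\rho_k.$$

**Proof** Let $\psi_\nu$ be the Poisson probability mass function with mean $\nu$, extended by zero to $\mathbb Z$, and let $D\psi(t)=\psi(t-1)-\psi(t)$. For $\nu>0$, we have
$$D\psi_\nu(t)=\psi_\nu(t)\,\frac{t-\nu}{\nu},\qquad D^2\psi_\nu(t)=\psi_\nu(t)\,\frac{(t-\nu)^2-t}{\nu^2}.$$
The two fractions have second moments $1/\nu$ and $2/\nu^2$ under $\psi_\nu$. Hence, $\|D\psi_\nu\|_1\le\min\{2,1/\sqrt\nu\}$ and $\|D^2\psi_\nu\|_1\le\min\{4,\sqrt2/\nu\}$. It follows that $\|D^e\psi_{\mu_j}\|_1\le(\sqrt6\rho_j)^e$ for $e\in\{0,1,2\}$, also when $\mu_j=0$.

We also have $\|\psi_\nu\|_\infty\le\|D\psi_\nu\|_1/2\le1/(2\sqrt\nu)$. For $l\in\mathcal A$, we write $\psi_{\mu_l}$ as the convolution of two copies of $\psi_{\mu_l/2}$ and use $1/\mu_l\le2\rho_l^2$ to get
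$$\|D^e\psi_{\mu_l}\|_\infty\le\|\psi_{\mu_l/2}\|_\infty\,\|D^e\psi_{\mu_l/2}\|_1\le(\sqrt6\rho_l)^e/\sqrt m.$$
Moreover, $\sum_{t\in\mathbb Z}\omega_l(s+t\epsilon_l)\le N^2\gamma$ for every $s$, since the sum over each residue class modulo $N$ telescopes to at most $N\gamma$.

By summation by parts, each expectation in the lemma equals $\sum_sr(s)\prod_{j'}D^{e_{j'}}\psi_{\mu_{j'}}(s_{j'})$, where $e_{j'}$ counts the differences taken in coordinate $j'$. We bound $|r(s)|$ by $\sum_l(N_l/N)\,\omega_l(s+y)$. In the term for $l$, we use the supremum bound in coordinate $l$, sum over $s_l$, and then use the bounds on $\|\cdot\|_1$ in the other coordinates. The total is at most $\beta\prod_{j'}(\sqrt6\rho_{j'})^{e_{j'}}$. $\square$

Let $\xi$ and $\xi'$ be independent and uniform on $[0,1]^d$, and let $\tilde p(s)=\mathbb E\{p(s+\xi-\xi')\}$. This function is convex and twice continuously differentiable. We define
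$$Y_j=1+\tfrac12\rho_j^2\,(S_j-\mu_j),\qquad M_{jk}(\mu)=\mathbb E\{Y_jY_k\,\partial_j\partial_k\tilde p(S)\}.$$
The matrix $M(\mu)$ is positive semidefinite. The factor $Y_j$ reflects the fact that raising $\mu_j$ both shifts and stretches the distribution of $S_j$.

**Proposition 3** *Assume that $p$ satisfies (A), that $\mathcal A$ anchors $p$ with weight $N$, and that $\mu_l\ge m\ge1$ for all $l\in\mathcal A$. Then $|\partial_j\partial_kP(\mu)-M_{jk}(\mu)|\le18\,\beta\rho_j\rho_k$ for all $j,k\in\mathcal J$.*

**Proof** Fix $j$ and $k$. Differentiating the uniform averages gives $\partial_j\partial_k\tilde p(s)=\mathbb E\{\Delta_j\Delta_kp(s+W^0)\}$. Here $W^0_l=\xi_l-\xi'_l$ for $l\notin\{j,k\}$. If $j\ne k$, then $W^0_j=-\xi'_j$ and $W^0_k=-\xi'_k$. If $j=k$, then $W^0_j=-1$.

Let $b_j=\mu_j\rho_j^2/2=(1-\rho_j^2)/2$. Applying the Poisson identity $\mathbb E\{(S_j-\mu_j)h(S)\}=\mu_j\mathbb E\{\Delta_jh(S)\}$ once and twice, we obtain
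$$\begin{aligned}\mathbb E\{Y_jh(S)\}&=\mathbb E\{(1+b_j\Delta_j)h(S)\},\\ \mathbb E\{Y_j^2h(S)\}&=\mathbb E\{(1+b_j\Delta_j)^2h(S)\}+\tfrac14\mu_j\rho_j^4\,\mathbb E\{h(S+\epsilon_j)\}.\end{aligned}$$
The operator $1+b_j\Delta_j$ averages over a Bernoulli shift in coordinate $j$. So let $W=W^0+B\epsilon_j+B'\epsilon_k$, where $B$ and $B'$ are Bernoulli random variables with means $b_j$ and $b_k$, independent of each other and of everything else. Then
$$M_{jk}(\mu)=\mathbb E\{\Delta_j\Delta_kp(S+W)\}+\mathbf 1(j=k)\,\tfrac14\mu_j\rho_j^4\,\mathbb E\{\partial_j^2\tilde p(S+\epsilon_j)\}.$$
Conditioning on $W^0$ and using Lemmas 1 and 2, the last term lies in $[0,\beta\rho_j^2/2]$.

Whether or not $j=k$, we have $W\in[-1,1]^d$ and $\mathbb E\{W\}=-(\rho_j^2\epsilon_j+\rho_k^2\epsilon_k)/2$. Define
$$\begin{aligned}r(s)&=\mathbb E\{p(s+W)\}-p(s)+\tfrac12\rho_j^2\Delta_jp(s)+\tfrac12\rho_k^2\Delta_kp(s)\\&=\mathbb E\{p(s+W)-p(s)-g(s)\cdot W\}+\tfrac12\rho_j^2[\Delta_jp(s)-g_j(s)]+\tfrac12\rho_k^2[\Delta_kp(s)-g_k(s)].\end{aligned}$$
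The second line and Lemma 1 give $0\le r\le2\omega$. The first line gives
$$\mathbb E\{\Delta_j\Delta_kp(S+W)\}-\partial_j\partial_kP(\mu)=\mathbb E\{\Delta_j\Delta_kr(S)\}-\tfrac12\rho_j^2\,\mathbb E\{\Delta_k\Delta_j^2p(S)\}-\tfrac12\rho_k^2\,\mathbb E\{\Delta_j\Delta_k^2p(S)\}.$$
Applying Lemma 2 to $r/2$, $\Delta_j^2p/2$ and $\Delta_k^2p/2$, the right side is at most $(12+2\sqrt6)\beta\rho_j\rho_k$ in absolute value. The result follows from $12+2\sqrt6+\frac12<18$. $\square$

## 4 Stochastic Approximation Algorithm

We state the algorithm for a differentiable function $H$ on a compact convex set $\mathcal X$. In Section 5, $H$ is the profit as a function of the bid prices. In Section 6, it is the profit as a function of $\mu$.

**Algorithm 1**

**Step 1.** Choose any $x^1\in\mathcal X$ and set $k=1$.

**Step 2.** Draw a fresh sample of the show ups under $x^k$ and compute the estimate $\Psi^k$ of $\nabla H(x^k)$ from (1).

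**Step 3.** Let $x^{k+1}$ be the Euclidean projection of $x^k+\sigma^k\Psi^k$ on $\mathcal X$.

**Step 4.** Replace $k$ by $k+1$ and return to Step 2.

The step sizes are deterministic and nonnegative, with $\sum_k\sigma^k=\infty$ and $\sum_k[\sigma^k]^2<\infty$. If we stop after $K$ iterations, then we report $\hat x^K$, which is drawn independently from $x^1,\dots,x^K$ with probabilities proportional to $1,\dots,K$.

Our task in the next two sections is to verify the following conditions for some $x^*\in\mathcal X$ and $\alpha>0$.

**(C.1)** $H(x^*)-H(x)\le2\,\nabla H(x)\cdot(x^*-x)$ for all $x\in\mathcal X$.

**(C.2)** $H(x^*)-H(x)\ge\alpha\,\|x-x^*\|^2$ for all $x\in\mathcal X$.

The passage from these conditions to convergence is standard.

**Lemma 4** *Assume that (C.1) and (C.2) hold and $\|\Psi^k\|\le G$ for all $k$. Then $x^k\to x^*$ w.p.1. If $\sigma^k=4/(\alpha(k+1))$, then $\mathbb E\{H(x^*)-H(\hat x^K)\}\le16\,G^2/(\alpha(K+1))$.*

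**Proof** Let $E_k=\|x^k-x^*\|^2$ and $Z_k=H(x^*)-H(x^k)$, and let $\mathcal F^k$ be the history before the $k$th sample. Since projection does not increase distances, (C.1) gives
$$\mathbb E\{E_{k+1}\mid\mathcal F^k\}\le E_k-\sigma^kZ_k+[\sigma^kG]^2.$$
By Proposition 11 in Appendix B, $E_k$ converges and $\sum_k\sigma^kZ_k<\infty$ w.p.1. Since $Z_k\ge\alpha E_k$ and $\sum_k\sigma^k=\infty$, the limit is zero.

For the rate, we use $Z_k\ge(Z_k+\alpha E_k)/2$ and multiply by $k(k+1)$ to get
$$k(k+1)\,\mathbb E\{E_{k+1}\}\le(k-1)k\,\mathbb E\{E_k\}-\frac{2k}\alpha\,\mathbb E\{Z_k\}+\frac{16G^2}{\alpha^2}.$$
Summing over $k$ yields $2\sum_{k\le K}k\,\mathbb E\{Z_k\}\le16KG^2/\alpha$, and we divide by $K(K+1)$. $\square$

## 5 Global Convergence of the Bid Prices

In this section, we work with the integer penalty cost $p^I$ on an arbitrary network. The deterministic linear program is $\max\{f\cdot w:Aw\le c,\ 0\le w\le u\}$. Let $w^\circ$ be an optimal solution and $x^\circ$ be optimal multipliers of the capacity constraints. Let $\mathcal I=\{i:x^\circ_i>0\}$ and $\mathcal B=\{j:f_j=a_j\cdot x^\circ\}$. We call the instance *nondegenerate* if the following conditions hold.

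**(N.1)** The submatrix $A_{\mathcal I\mathcal B}$ is square and invertible, $0<w^\circ_j<u_j$ for all $j\in\mathcal B$, and $(Aw^\circ)_i<c_i$ for all $i\notin\mathcal I$.

**(N.2)** We have $f_j<\gamma_j$ and $a_j\cdot x^\circ\ne\gamma_j$ for all $j\in\mathcal J$.

Among the pairs $(f,c)$ with $f_j<\gamma_j$, these conditions fail only on finitely many hyperplanes, since there are finitely many bases. We assume that $\mathcal I$ is nonempty. The slack flight legs keep a bid price of zero, so we search over $x\in\Re^{\mathcal I}$. When every leg is binding, this is the whole search space of Kunnumkal and Topaloglu (2011).

We take $\theta(h)=\vartheta(\zeta h)$, where $\vartheta$ is a fixed acceptance function with $\dot\vartheta>0$ and $\zeta$ measures steepness. The family used in their experiments corresponds to $\dot\vartheta(h)=e^{-|h|}/2$. We let
$$w_j(x)=u_j\,\theta(f_j-a_j\cdot x),\qquad\Phi(x)=f\cdot w(x)-p^L(w(x)).$$
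The next lemma shows that the deterministic profit $\Phi$ has a sharp maximizer. Its proof is in Appendix A, where we obtain this maximizer as the fixed point of an explicit contraction, without simulation.

**Lemma 5** *For a nondegenerate instance, there exists $\zeta_0$ such that, for each $\zeta\ge\zeta_0$, there are $\bar x\in\Re^{\mathcal I}$ and $\kappa>0$ with $\Phi(\bar x)-\Phi(x)\ge\kappa\min\{\|x-\bar x\|,1\}$ for all $x\in\Re^{\mathcal I}$.*

Let $F_n(x)$ be the total expected profit when all demands and capacities are multiplied by $n$, so that the show ups have mean $n\,w(x)$. The next proposition is our first main result.

**Proposition 6** *Fix a nondegenerate instance and $\zeta\ge\zeta_0$. There exist $n_0$ and $C$, depending on the instance, $\vartheta$ and $\zeta$, such that the following holds for all $n\ge n_0$. The function $F_n$ has a unique global maximizer $x^*$ over $\Re^{\mathcal I}$. The iterates of Algorithm 1 with $H=F_n$ and $\mathcal X=\{x\in\Re^{\mathcal I}:\|x-\bar x\|\le(\log n)/\sqrt n\}$ converge to $x^*$ w.p.1. With the step sizes in Lemma 4 and $\alpha=\kappa n^{3/2}/(8\log n)$, we have*
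$$\mathbb E\{F_n(x^*)-F_n(\hat x^K)\}\le\frac{C\sqrt n\,\log n}{K}.$$

**Proof** We take $n$ large. The constants in $O(\cdot)$ and the positive constants $C_0,\kappa_1,\kappa_2,\kappa_3$ do not depend on $n$, on the point $x$ or on the unit vector $e$ below. We proceed in four steps.

In the first step, we locate the maximizers. Let $p^L_n$ be the relaxed penalty cost with capacities $nc$. It satisfies (A) and $p^L_n(nw)=n\,p^L(w)$, and it is within $|\mathcal L|\gamma$ of the integer penalty cost. Since $\mathbb E|S_j-nw_j(x)|\le\sqrt{nu_j}$, we have $|F_n(x)-n\Phi(x)|\le C_0\sqrt n$ for all $x$. Letting $T=4C_0/(\kappa\sqrt n)$, Lemma 5 gives
$$F_n(\bar x)-F_n(x)\ge\tfrac12\,n\kappa\min\{\|x-\bar x\|,1\}\qquad\text{whenever }\|x-\bar x\|\ge T.\tag{3}$$
Thus, a global maximizer exists and every global maximizer lies in $\mathcal X_0=\{x:\|x-\bar x\|\le T\}\subset\mathcal X$.

In the second step, we compute second derivatives. Fix a unit vector $e$ and let $v(x)$ be the derivative of $w(x)$ in direction $e$, which is bounded and Lipschitz. On every segment in $\mathcal X$ with direction $e$, the function $F_n$ has a Lipschitz derivative. We write $F_n''$ for its second derivative, which exists almost everywhere on the segment.

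On $\mathcal X$, every $w_j(x)$ is bounded away from zero. Proposition 3 with $\mathcal A=\mathcal J$ therefore shows that the Hessian of $\mathbb E\{p^L_n(S(\mu))\}$ at $\mu=nw(x)$ is $M(\mu)+O(n^{-3/2})$. The difference between the integer and relaxed penalty costs is bounded, so the Hessian of its expectation is $O(1/n)$ by the bounds on $\|D^e\psi\|_1$ in the proof of Lemma 2. Since the gradient of the profit with respect to $\mu$ is bounded, the chain rule gives
$$-F_n''(x)=n^2\,v(x)^\top M(nw(x))\,v(x)+O(n)\qquad\text{on }\mathcal X.\tag{4}$$

In the third step, we show that $F_n$ is strongly concave on $\mathcal X_0$. Let $\tilde p$ be the smoothed version of $p^L_n$. For a random vector $Z$, define the seminorm $|Z|_\mu=(\mathbb E\{Z^\top\nabla^2\tilde p(S(\mu))Z\})^{1/2}$. By telescoping, $\sum_{t\in\mathbb Z}\partial_j^2\tilde p(s+t\epsilon_j)\le\gamma$. Hence, if each $Z_j$ is a function of $S_j$ alone, then the triangle inequality gives
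$$|Z|_\mu\le\sum_j\Big(\gamma\,\sup_t\,\psi_{\mu_j}(t)\,Z_j(t)^2\Big)^{1/2}.\tag{5}$$
Let $Q(\mu)=|v(\bar x)|_\mu^2$. By (5) and $\|\psi_\nu\|_\infty\le1/(2\sqrt\nu)$, we have $Q(\mu)=O(n^{-1/2})$ whenever all components of $\mu$ are of order $n$. For $x\in\mathcal X_0$, the random variable $Z_j=v_j(x)Y_j-v_j(\bar x)$ has second moment $O(1/n)$. Bounding the supremum in (5) by this second moment, we get
$$\big(v(x)^\top M(nw(x))\,v(x)\big)^{1/2}=Q(nw(x))^{1/2}+O(n^{-1/2})\qquad\text{on }\mathcal X_0.\tag{6}$$

Using (3) at the two points $\bar x\pm Te$, we have
$$n\kappa T\le2F_n(\bar x)-F_n(\bar x+Te)-F_n(\bar x-Te)=-\int_{-T}^T(T-|t|)\,F_n''(\bar x+te)\,dt.$$
So there exists $x'\in\mathcal X_0$ at which (4) holds and $-F_n''(x')\ge n\kappa/T$, a quantity of order $n^{3/2}$. By (4) and (6), the vector $\nu=nw(x')$ satisfies $Q(\nu)\ge\kappa_1n^{-1/2}$.

We now transfer this bound to any $x\in\mathcal X_0$. Let $\mu=nw(x)$ and $\mu'_j=\nu_j^2/\mu_j$. Direct calculation gives $\psi_{\nu_j}^2=\psi_{\mu_j}\,\psi_{\mu'_j}\exp((\nu_j-\mu_j)^2/\mu_j)$. Since $Q$ is the expectation of a fixed nonnegative function of the show ups, the Cauchy–Schwarz inequality yields
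$$Q(\nu)^2\le\exp\Big(\sum_j\frac{(\nu_j-\mu_j)^2}{\mu_j}\Big)\,Q(\mu)\,Q(\mu').$$
The exponential is $O(1)$ because $\|\nu-\mu\|=O(\sqrt n)$, and $Q(\mu')=O(n^{-1/2})$. Therefore, $Q(\mu)\ge\kappa_2n^{-1/2}$. By (6) and (4), we obtain $-F_n''\ge\kappa_3n^{3/2}$ almost everywhere on every segment in $\mathcal X_0$. Thus, the global maximizer $x^*$ is unique. Moreover, (C.1) and (C.2) hold for $x\in\mathcal X_0$, since $\alpha\le\kappa_3n^{3/2}/2$ for large $n$.

In the fourth step, we consider $x\in\mathcal X\setminus\mathcal X_0$. We have $\|x-x^*\|\le2\|x-\bar x\|\le2(\log n)/\sqrt n$, so (3) gives
$$F_n(x^*)-F_n(x)\ge\tfrac14\,n\kappa\,\|x-x^*\|\ge\alpha\,\|x-x^*\|^2,$$
which is (C.2). Since $M$ is positive semidefinite, (4) and Taylor's formula give
$$F_n(x^*)-F_n(x)\le\nabla F_n(x)\cdot(x^*-x)+O(n)\,\|x-x^*\|^2.$$
As $n/\alpha\to0$, the last term is at most half of the left side for large $n$, which is (C.1). Finally, the estimator in (1) is bounded by $G=O(n)$, and Lemma 4 completes the proof. $\square$

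The maximizer in Proposition 6 is exact for each fixed $n\ge n_0$. It is also global over $\Re^{\mathcal I}$, and not only over the ball $\mathcal X$.

## 6 Global Convergence over Static Policies

Proposition 6 has constants that depend on the instance, and it searches only over bid prices. We now search over $\mu$ directly and obtain explicit constants. This amounts to giving each itinerary its own price, and it does not require a choice of $\theta$.

We consider a box $\mathcal M=\prod_j[\underline u_j,\bar u_j]\subset\Re^d_+$. We let $U=1+\max_j\bar u_j$, and we let $\ell$ be any number with $\ell\ge1+\log((1+\bar u_j)/(1+\underline u_j))$ for all $j$. In place of nondegeneracy, we use the following assumption.

**(R)** The revenues $f_j$ are drawn independently from densities on $[0,\gamma]$ that are bounded by $\phi$. The penalty cost and the box do not depend on this draw.

For example, each revenue may be uniform on an interval of length $1/\phi$ around a nominal value. The draw is made once, before the algorithm starts. Note that $\gamma\phi\ge1$.

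The next lemma shows that the profit falls away from its maximizer for most revenues. It does not use convexity of $p$.

**Lemma 7** *Assume (R), let $\delta\in(0,1)$ and set $\Gamma=2d\phi\ell/\delta$. With probability at least $1-\delta$ over $f$, the function $\Pi$ has a unique maximizer $\mu^*$ over $\mathcal M$ and*
$$\Pi(\mu^*)-\Pi(\mu)\ge\frac{(\mu_j-\mu_j^*)^2}{2\Gamma\,(1+\max\{\mu_j,\mu_j^*\})}\qquad\text{for all }\mu\in\mathcal M,\ j\in\mathcal J.\tag{7}$$

**Proof** Fix $j$ and condition on the other revenues. For $t\in\Re$, let $V(t)$ be the maximum of $\Pi$ over $\mathcal M$ when $f_j=t$. The function $V$ is convex, its right derivative $V'$ lies in $[\underline u_j,\bar u_j]$, and the $j$th component of any maximizer is a subgradient of $V$. Hence, $R(t)=\log(1+V'(t))$ is nondecreasing and its total increase is at most $\ell$. Call $t$ *good* if $|R(t')-R(t)|\le\Gamma|t'-t|$ for all $t'\in\Re$. By right continuity it suffices to check rational $t'$, so this event is measurable in $f$.

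Every $t$ that is not good lies in an open interval $(a,b)$ with $R(b)-R(a)>\Gamma(b-a)$. A compact subset of the union of these intervals is covered by finitely many of them, and a minimal such cover splits into two families of disjoint intervals. Each family has total length at most $\ell/\Gamma$. So the points that are not good have measure at most $2\ell/\Gamma$, and $f_j$ fails to be good with probability at most $2\phi\ell/\Gamma=\delta/d$. With probability at least $1-\delta$, every revenue is good.

Suppose that $t=f_j$ is good and let $\mu^*$ be any maximizer. Then $V'$ is continuous at $t$, so $\mu^*_j=V'(t)$. For every $\mu\in\mathcal M$ and $t'$, we have $V(t')\ge\Pi(\mu)+(t'-t)\mu_j$, which gives
$$\Pi(\mu^*)-\Pi(\mu)\ge\int_t^{t'}[\mu_j-V'(y)]\,dy.$$
Let $v=|\mu_j-\mu_j^*|$, $b=1+\max\{\mu_j,\mu^*_j\}$ and $0\le y\le v/(\Gamma b)$. If $\mu_j<\mu_j^*$, then $1+V'(t-y)\ge be^{-\Gamma y}$, so that $V'(t-y)\ge\mu_j^*-\Gamma by$. If $\mu_j>\mu_j^*$, then $1+V'(t+y)\le(1+\mu_j^*)e^{\Gamma y}$. This exponential has slope at most $\Gamma b$ until it reaches $b$, so that $V'(t+y)\le\mu_j^*+\Gamma by$.

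Taking $t'=t\mp v/(\Gamma b)$ in the two cases, the integral is at least $\int_0^{v/(\Gamma b)}(v-\Gamma by)\,dy=v^2/(2\Gamma b)$. This proves (7), which implies uniqueness. $\square$

The next proposition is our second main result.

**Proposition 8** *Assume (A) and (R), let $\mathcal A$ anchor $p$ with weight $N$, and let $\delta\in(0,1)$. Assume that $\underline u_l\ge m$ for all $l\in\mathcal A$, where*
$$\sqrt m\ge144\,d^3N^2\gamma\phi\,\ell^2/\delta.\tag{8}$$
*Then, with probability at least $1-\delta$ over $f$, the following holds. The function $\Pi$ has a unique global maximizer $\mu^*$ over $\mathcal M$. From every starting point, the iterates of Algorithm 1 with $H=\Pi$ and $\mathcal X=\mathcal M$ converge to $\mu^*$ w.p.1. With the step sizes in Lemma 4 and $\alpha=\delta/(4d^2\phi\ell U)$, we have*
$$\mathbb E\{\Pi(\mu^*)-\Pi(\hat\mu^K)\mid f\}\le\frac{64\,d^3\gamma^2\phi\,\ell\,U}{\delta\,(K+1)}.$$

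**Proof** We fix $f$ in the event of Lemma 7. For $\mu\in\mathcal M$, let $Z=\Pi(\mu^*)-\Pi(\mu)$, $v=\mu^*-\mu$ and $h_j=v_j^2/(1+\max\{\mu_j,\mu_j^*\})$. By (7), $h_j\le2\Gamma Z$ for every $j$. Summing over $j$ gives $\|v\|^2\le2\Gamma dUZ=Z/\alpha$, which is (C.2).

Since (8) implies $m\ge1$, Proposition 3 applies at every point of $\mathcal M$. Taylor's formula and the Cauchy–Schwarz inequality give
$$Z-\nabla\Pi(\mu)\cdot v=-\int_0^1(1-t)\,v^\top\nabla^2P(\mu+tv)\,v\,dt\le18\,\beta d\sum_j\int_0^1\frac{v_j^2}{1+\mu_j+tv_j}\,dt.$$
Let $z\ge1$ be the ratio of the larger of $1+\mu_j$ and $1+\mu_j^*$ to the smaller. The $j$th integral equals $|v_j|\log z$, whereas $h_j=|v_j|(1-1/z)$. The inequality $1+\log z\le z$ is equivalent to $\log z\le(1-1/z)(1+\log z)$, so the integral is at most $\ell h_j$. Therefore,
$$Z-\nabla\Pi(\mu)\cdot v\le36\,\beta d^2\ell\,\Gamma Z=\frac{72\,d^3N^2\gamma\phi\,\ell^2}{\delta\sqrt m}\,Z\le\frac Z2,$$
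which is (C.1). The result follows from Lemma 4 with $G^2=d\gamma^2$. $\square$

To interpret the result, consider $p^L$ and suppose that each flight leg has a local full fare itinerary that carries the highest penalty cost on that leg and is never closed. We take $\bar u=u$, with $\underline u_l=u_l$ for these anchors and $\underline u_j=0$ for all other itineraries. If the demands are multiplied by $n$, then (8) holds with $\delta=O((\log n)^2/\sqrt n)$. Outside a set of revenues of this probability, Algorithm 1 converges to the exact best static policy that keeps the anchors open. The capacities are arbitrary and the other itineraries may have any volume, including zero.

We can remove the volume condition by adding artificial show ups to the simulation. Let $\Pi^*$ be the maximum of $\Pi$ over $\prod_j[0,u_j]$. This is the profit of the best static policy, so $\Pi^*\ge\sup_xF(x)$ for every acceptance function $\theta$. We set
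$$\ell=1+\log(1+\max_ju_j),\qquad\sqrt m=144\,d^5\gamma\phi\,\ell^2/\delta,\qquad p^m(s)=p([s-m\mathbf 1]^+),$$
where $\mathbf 1$ is the vector of ones. We run Algorithm 1 with penalty cost $p^m$ on the box $\prod_j[m,u_j+m]$, and we subtract $m\mathbf 1$ from each iterate to obtain a static policy $\mu^k$.

**Proposition 9** *Assume (A) and (R), let $\delta\in(0,1)$, and let the demands be arbitrary. With probability at least $1-\delta$ over $f$, the policies $\mu^k$ converge w.p.1 to a policy whose total expected profit is at least $\Pi^*-72\,d^6\gamma^2\phi\,\ell^2/\delta$. On the same event, the step sizes in Proposition 8 give*
$$\Pi^*-\mathbb E\{\Pi(\hat\mu^K)\mid f\}\le\frac{72\,d^6\gamma^2\phi\,\ell^2}\delta+\frac{64\,d^3\gamma^2\phi\,\ell\,(1+m+\max_ju_j)}{\delta\,(K+1)}.$$
*For the integer penalty cost $p^I$, running the method with $p^L$ gives the same bounds with an additional loss of $|\mathcal L|\gamma$.*

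**Proof** Since $p$ is convex and nondecreasing, $p^m$ satisfies (A), and $\mathcal J$ anchors it with weight $d$. Thus, Proposition 8 applies to the modified problem. The vector $S(\mu+m\mathbf 1)-m\mathbf 1$ is distributed as $S(\mu)+X$, where $X$ is independent of $S(\mu)$ and its components have mean zero and variance $m$. Jensen's inequality and (A) give
$$0\le\mathbb E\{p^m(S(\mu+m\mathbf 1))\}-P(\mu)\le\gamma\sum_j\mathbb E\{X_j^+\}\le\tfrac12\,d\gamma\sqrt m.$$
The revenues in the two problems differ by the constant $m\sum_jf_j$. Hence, $\Pi^*-\Pi(\mu)$ exceeds the optimality gap of $\mu+m\mathbf 1$ in the modified problem by at most $d\gamma\sqrt m/2=72\,d^6\gamma^2\phi\,\ell^2/\delta$. The last statement follows from $0\le p^I-p^L\le|\mathcal L|\gamma$. $\square$

## 7 Computational Complexity

In this section, we show that the exceptional revenues cannot be eliminated. An instance of exact cover by 3-sets consists of a ground set and a family of distinct triples, and it asks for a subfamily that partitions the ground set. The problem is NP-complete even when no element belongs to more than three triples; see problem SP2 in Garey and Johnson (1979).

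Given such an instance and an integer $n$, we create a flight leg of capacity $n$ for each element. For each triple, we create an itinerary that uses one seat on each of its three legs, with $f_j=1$, $\gamma_j=2$ and $u_j=2n$. The penalty cost is either $p^I$ or $p^L$. The proof of the next proposition is in Appendix C.

**Proposition 10** *There are absolute constants $c_0>0$ and $n_1$ such that the following holds for all $n\ge n_1$. If an exact cover exists and a static policy $\mu$ satisfies $\Pi(\mu)\ge\Pi^*-c_0\sqrt n$, then $\{j:\mu_j\ge n/4\}$ is an exact cover. Consequently, finding a static policy within $c_0\sqrt n$ of $\Pi^*$ is NP-hard.*

The result carries over to randomized bid price policies. We give each itinerary one more flight leg of capacity $n$ that no other itinerary uses. The penalty cost is unchanged, and the new bid prices can produce every $\mu$ in the interior of the box. So $\sup_xF(x)=\Pi^*$, and the acceptance probabilities of any bid prices within $c_0\sqrt n$ of this value reveal an exact cover.

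Unless $\mathrm{NP}\subset\mathrm{BPP}$, Proposition 10 has two consequences for algorithms that run in time polynomial in $d$ and $n$. First, taking $n$ to be a large power of $d$, no such algorithm guarantees a gap of $\mathrm{poly}(d)\,n^{1/2-\varepsilon}$ for all revenues and a fixed $\varepsilon>0$. Thus, Proposition 9 has to exclude some revenues.

Second, fix $n=n_1$ and draw the revenues uniformly from $[1,1+c_0/(4d\sqrt n)]$, so that $\phi=O(d)$. This raises the profit of each policy by at most $c_0\sqrt n/2$, so reaching a gap of $c_0\sqrt n/2$ remains hard for every draw. Thus, the polynomial rate in Proposition 8 is impossible without some condition on the volumes.

## 8 Conclusions

We gave two sets of conditions under which stochastic approximation finds a globally optimal policy within its class for capacity allocation and overbooking over a network, at an expected gap of order $1/K$. For bid prices on the binding flight legs, the conditions are nondegeneracy, a steep acceptance function and a large scale. For static policies, they are a convex penalty cost, perturbed revenues and a large volume on the anchors. Dropping the last condition costs a term that is polylogarithmic in the demand.

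These conclusions are stronger than stationarity, but they need assumptions that the result of Kunnumkal and Topaloglu (2011) does not. Our explicit thresholds are conservative and exceed the volumes of real flights by a wide margin, and we have not carried out computational experiments. Natural next steps are to reduce the powers of $d$ in Section 6 and to allow nonzero bid prices on the slack flight legs in Proposition 6.

## References

Beier, R. and Vöcking, B. (2006), 'Typical properties of winners and losers in discrete optimization', *SIAM Journal on Computing* **35**(4), 855–881.

Bertsimas, D. and de Boer, S. (2005), 'Simulation-based booking limits for airline revenue management', *Operations Research* **53**(1), 90–106.

Chen, X., He, N., Hu, Y. and Ye, Z. (2025), 'Efficient algorithms for a class of stochastic hidden convex optimization and its applications in network revenue management', *Operations Research*, doi:10.1287/opre.2022.0216.

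Dai, J. G., Kleywegt, A. J. and Xiao, Y. (2019), 'Network revenue management with cancellations and no-shows', *Production and Operations Management* **28**(2), 292–318.

Davis, D., Drusvyatskiy, D., MacPhee, K. J. and Paquette, C. (2018), 'Subgradient methods for sharp weakly convex functions', *Journal of Optimization Theory and Applications* **179**(3), 962–982.

Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S. (2016), 'Generic minimizing behavior in semialgebraic optimization', *SIAM Journal on Optimization* **26**(1), 513–534.

Fatkhullin, I., He, N. and Hu, Y. (2024), Stochastic optimization under hidden convexity, arXiv:2401.00108.

Freund, D. and Zhao, J. (2022), Overbooking with bounded loss, arXiv:2204.11148.

Garey, M. R. and Johnson, D. S. (1979), *Computers and Intractability*, W. H. Freeman, San Francisco, CA.

Ghadimi, S. and Lan, G. (2013), 'Stochastic first- and zeroth-order methods for nonconvex stochastic programming', *SIAM Journal on Optimization* **23**(4), 2341–2368.

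Hardt, M., Ma, T. and Recht, B. (2018), 'Gradient descent learns linear dynamical systems', *Journal of Machine Learning Research* **19**(29), 1–44.

Karaesmen, I. and van Ryzin, G. (2004), 'Overbooking with substitutable inventory classes', *Operations Research* **52**(1), 83–104.

Kunnumkal, S., Talluri, K. and Topaloglu, H. (2012), 'A randomized linear programming method for network revenue management with product-specific no-shows', *Transportation Science* **46**(1), 90–108.

Kunnumkal, S. and Topaloglu, H. (2011), 'A stochastic approximation algorithm to compute bid prices for joint capacity allocation and overbooking over an airline network', *Naval Research Logistics* **58**(4), 323–343. The main result is Proposition 5 in the manuscript of February 2, 2010.

Lacoste-Julien, S., Schmidt, M. and Bach, F. (2012), A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method, arXiv:1212.2002.

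Li, M. and Zhang, J. (2026), A first-order learning algorithm for online resource allocation with constant regret, arXiv:2609.05895.

Miller, J., Perdomo, J. C. and Zrnic, T. (2021), Outside the echo chamber: Optimizing the performative risk, *in* 'International Conference on Machine Learning'.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987), 'Matching is as easy as matrix inversion', *Combinatorica* **7**(1), 105–113.

Robbins, H. and Siegmund, D. (1971), A convergence theorem for non negative almost supermartingales and some applications, *in* J. S. Rustagi, ed., '*Optimizing Methods in Statistics*', Academic Press, New York, NY.

Spielman, D. A. and Teng, S.-H. (2004), 'Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time', *Journal of the ACM* **51**(3), 385–463.

Suggala, A. S. and Netrapalli, P. (2020), Online non-convex learning: Following the perturbed leader is optimal, *in* 'Algorithmic Learning Theory'.

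Topaloglu, H. (2008), 'A stochastic approximation method to compute bid prices in network revenue management problems', *INFORMS Journal on Computing* **20**(4), 596–610.

van Ryzin, G. and Vulcano, G. (2008), 'Simulation-based optimization of virtual nesting controls for network revenue management', *Operations Research* **56**(4), 865–880.

## A Appendix: Proof of Lemma 5

We first bound the deterministic profit from above. Let $\hat A$ consist of the rows of $A$ in $\mathcal I$, with column $j$ replaced by zero whenever $a_j\cdot x^\circ>\gamma_j$, and let $\hat a_j$ be its columns. By (N.2), a replaced column has $f_j<a_j\cdot x^\circ$, so $j\notin\mathcal B$ and $w^\circ_j=0$. Complementary slackness then gives $\hat Aw^\circ=c_{\mathcal I}$. Let $\eta_j=f_j-\min\{\gamma_j,a_j\cdot x^\circ\}$. By (N.2), $\eta_j$ has the sign of $f_j-a_j\cdot x^\circ$, and it vanishes exactly on $\mathcal B$.

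Choose $\kappa_0>0$ so that every $\pi\in\Re^{\mathcal I}$ within distance $\kappa_0$ of $x^\circ$ is nonnegative and leaves the signs of $\gamma_j-a_j\cdot\pi$ unchanged. Restricting the maximum in (2) to these vectors yields
$$f\cdot w-p^L(w)\le c\cdot x^\circ+\eta\cdot w-\kappa_0\|\hat Aw-c_{\mathcal I}\|\qquad\text{for all }w\ge0.\tag{9}$$
Equality holds if $\hat Aw=c_{\mathcal I}$ and $(Aw)_i\le c_i$ for all $i\notin\mathcal I$, because it is then feasible to deny exactly the itineraries with replaced columns. In particular, equality holds at $w^\circ$, where $p^L(w^\circ)=0$.

Since $w^\circ_j=u_j$ when $\eta_j>0$ and $w^\circ_j=0$ when $\eta_j<0$, every $w$ with $0\le w\le u$ satisfies
$$f\cdot w^\circ-[f\cdot w-p^L(w)]\ge\sum_{j\notin\mathcal B}|\eta_j|\,|w_j-w_j^\circ|+\kappa_0\|\hat A(w-w^\circ)\|\ge\kappa'\|w-w^\circ\|\tag{10}$$
for some $\kappa'>0$. The last inequality holds because the middle expression is a norm of $w-w^\circ$, as $A_{\mathcal I\mathcal B}$ is invertible.

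Next, we construct $\bar x$. Let $z=\zeta(x-x^\circ)$ and $y=w_{\mathcal B}(x)$, so that $y_j=u_j\vartheta(-a_j\cdot z)$ for $j\in\mathcal B$. By (N.1) and $\dot\vartheta>0$, the map from $z$ to $y$ is a continuously differentiable bijection from $\Re^{\mathcal I}$ onto $\prod_{j\in\mathcal B}(0,u_j)$ with a continuously differentiable inverse. It does not depend on $\zeta$. Fix a closed ball $\mathcal Y$ in this open box with center $w^\circ_{\mathcal B}$ and radius $r>0$. The inverse $z(y)$ is bounded and Lipschitz on $\mathcal Y$.

For $j\notin\mathcal B$, we can write $w_j$ as the function
$$w_j(y)=u_j\,\vartheta\big(\zeta(f_j-a_j\cdot x^\circ)-a_j\cdot z(y)\big).$$
The derivative $\dot\vartheta$ is integrable and Lipschitz, so it vanishes at $\pm\infty$. Therefore, as $\zeta\to\infty$, the function $w_j(y)$ converges to $w_j^\circ$ uniformly on $\mathcal Y$ and its Lipschitz constant on $\mathcal Y$ converges to zero. We have
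$$\hat Aw(y)-c_{\mathcal I}=A_{\mathcal I\mathcal B}\,(y-\Lambda(y)),\qquad\text{where}\quad\Lambda(y)=w^\circ_{\mathcal B}-A_{\mathcal I\mathcal B}^{-1}\sum_{j\notin\mathcal B}\hat a_j\,(w_j(y)-w_j^\circ).$$
For large $\zeta$, the map $\Lambda$ sends $\mathcal Y$ into itself and has Lipschitz constant at most $1/2$. Let $\bar y$ be its fixed point and $\bar x=x^\circ+z(\bar y)/\zeta$. As $\zeta\to\infty$, we have $w(\bar x)\to w^\circ$. So the legs outside $\mathcal I$ remain slack for large $\zeta$, equality holds in (9) at $w(\bar x)$, and $\Phi(\bar x)\to f\cdot w^\circ$.

Finally, we take any $x$ and let $y=w_{\mathcal B}(x)$. If $y\in\mathcal Y$, then $\|y-\Lambda(y)\|\ge\|y-\bar y\|/2$, and (9) gives
$$\Phi(\bar x)-\Phi(x)\ge\frac{\kappa_0\,\|y-\bar y\|}{2\|A_{\mathcal I\mathcal B}^{-1}\|}-\sum_{j\notin\mathcal B}|\eta_j|\,|w_j(y)-w_j(\bar y)|\ge\frac{\kappa_0\,\|y-\bar y\|}{4\|A_{\mathcal I\mathcal B}^{-1}\|}$$
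for large $\zeta$. Since $z(y)$ is Lipschitz on $\mathcal Y$, the right side is at least a positive multiple of $\|x-\bar x\|$. If $y\notin\mathcal Y$, then (10) gives $\Phi(x)\le f\cdot w^\circ-\kappa'r$, so that $\Phi(\bar x)-\Phi(x)\ge\kappa'r/2$ for large $\zeta$. The two cases prove the lemma. $\square$

## B Appendix: A Result from Robbins and Siegmund (1971)

The proof of Lemma 4 uses the following special case of their theorem.

**Proposition 11** *Let $E_k$ and $B_k$ be nonnegative random variables adapted to a filtration $\mathcal F^k$, and let $b_k\ge0$ be constants with $\sum_kb_k<\infty$. If $\mathbb E\{E_{k+1}\mid\mathcal F^k\}\le E_k-B_k+b_k$ for all $k$, then $E_k$ converges to a finite limit and $\sum_kB_k<\infty$ w.p.1.*

## C Appendix: Proof of Proposition 10

Let $z$ be an optimal vector of denials for the show ups $S$. Let $T_i=(AS)_i$ be the load on flight leg $i$, which is a Poisson random variable. Let $W_i=(Az)_i-[T_i-n]^+\ge0$ be the number of denials on this leg beyond its own overflow. Since every itinerary uses three legs and $T_i-2[T_i-n]^+=n-|T_i-n|$, we have
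$$\Pi(\mu)=\frac13\sum_{i\in\mathcal L}\big(n-\mathbb E|T_i-n|\big)-\frac23\sum_{i\in\mathcal L}\mathbb E\{W_i\}.$$

Let $b$ be the minimum of $\mathbb E|X-n|$ over all Poisson random variables $X$. We have $b\le\sqrt n$, and the minimum is attained at a mean $\nu\le2n$. Setting $\mu_j=\nu$ on an exact cover and $\mu_j=0$ elsewhere makes every $W_i$ zero, so $\Pi^*=|\mathcal L|(n-b)/3$. Hence, if $c_0\le1/3$ and $\Pi(\mu)\ge\Pi^*-c_0\sqrt n$, then every flight leg satisfies
$$|\mathbb E\{T_i\}-n|\le\mathbb E|T_i-n|\le2\sqrt n,\qquad\mathbb E\{W_i\}\le\tfrac32\,c_0\sqrt n.\tag{11}$$

Call itinerary $j$ *heavy* if $\mu_j\ge n/4$. Each leg carries at most three itineraries, so (11) shows that each leg carries a heavy one when $n\ge64$. It remains to show that no leg carries two.

Suppose that heavy itineraries $j$ and $j'$ share leg $i'$. Since the triples are distinct, $j$ uses a leg $i$ that $j'$ does not use. Let $\mathcal N$ contain the itineraries, other than $j$ and $j'$, that share a leg with some itinerary using leg $i$. We have $|\mathcal N|\le27$. Consider the event
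$$33\sqrt n\le S_j-\mu_j\le34\sqrt n,\qquad S_{j'}-\mu_{j'}\le-34\sqrt n,\qquad|S_l-\mu_l|\le2\sqrt n\quad\text{for all }l\in\mathcal N.$$
Each condition for $l\in\mathcal N$ has probability at least $1/2$ by Chebyshev's inequality. Since $\mu_j,\mu_{j'}\in[n/4,2n]$, the central limit theorem bounds the probabilities of the first two conditions away from zero for large $n$. By independence, there are absolute constants $c_1>0$ and $n_1\ge64$ such that the event has probability at least $c_1$ for all $n\ge n_1$.

On this event, (11) gives $T_i-n\ge(33-2-4)\sqrt n=27\sqrt n$. So some itinerary $l$ using leg $i$ has $z_l\ge9\sqrt n$. If $l=j$, then it uses leg $i'$, where $T_{i'}-n\le4\sqrt n$. If $l\ne j$, then it uses a leg $i''$ that $j$ does not use, where $T_{i''}-n\le8\sqrt n$. In either case, one of the at most nine legs used by the itineraries through leg $i$ has $W\ge\sqrt n$.

Therefore, the expectations $\mathbb E\{W\}$ over these legs sum to at least $c_1\sqrt n$. By (11), they sum to at most $\frac{27}2c_0\sqrt n$. Choosing $c_0=c_1/14$ gives a contradiction, so the heavy itineraries form an exact cover. Since we can check in polynomial time whether a given family is an exact cover, the hardness statement follows. $\square$
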